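# A Memory Threshold for Bubbles in Random Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the market model of Hasanhodzic, Lo, and Viola, optimal memory-$m$ strategies repeatedly trade on a periodic pattern of returns and thereby change it. Their simulations suggest that random patterns often develop bubbles. We prove this for a family of random patterns and determine how much memory prevents it. The $p$ returns are drawn independently and uniformly from the odd multiples of $1/(2q)$ in $(-K,K)$, where $q$ and $K$ are fixed positive integers, and strategies abstain when indifferent. We show that (1) for $q\ge17$, the largest memory that produces an unbounded bubble is $\frac54\log_{2q}p+O(1)$ in probability, and (2) for every $q$, including coin flips, the threshold is $(\frac54\pm\varepsilon)\log_{2q}p$ if the market is followed for $p^{\delta}$ evolutions, with $\delta>0$ small in terms of $\varepsilon$. The constant $\frac54$ has a combinatorial source: five days that a strategy confuses with one another can sustain a bubble forever, and four cannot.

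## 1 Introduction

The classical case for market efficiency is that trading removes whatever regularity it exploits (Samuelson, 1965; Fama, 1970). One might then expect trading to do little harm to a market whose returns were generated at random. But a finite random record contains coincidences, and a trader who optimizes against the record will act on them.

Hasanhodzic, Lo, and Viola (2009) gave a model in which the consequences can be studied exactly. Returns follow a repeating pattern. A strategy predicts the sign of each return from the preceding $m$ returns, and its prediction, in $\{-1,0,1\}$, is subtracted from that return. Correct predictions push returns toward zero, while mistakes push them outward.

They exhibit a pattern whose largest return grows from 3 to 5 under optimal memory-2 strategies, and they note that memory 3 avoids this. They call such growth a *bubble* (a *spike* in the journal version). They also report, from simulations, that bubbles are common in random patterns for various memories.

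### 1.1 Our Contribution

We turn this last observation into a theorem, strengthen it to bubbles that never stop growing, and find the memory at which it ceases to hold.

**Our model and results:** Consider memory 2 and the following pattern of length 20, read row by row:

$$
\begin{array}{rrrr}
.1&.3&.5&-.6\\
.1&.3&.5&-.6\\
.1&.3&-.5&.4\\
.1&.3&-.5&.4\\
.2&.3&.5&.4
\end{array}
$$

After $(.1,.3)$ the two signs are equally frequent, so the strategy abstains and the third entries of rows 1–4 stay where they are. The third entry of row 5 is predicted correctly, so it alternates between $.5$ and $-.5$.

The last day of row 5 is therefore mistaken alternately for the last days of rows 1, 2 and for those of rows 3, 4. Each time it meets the pair that is currently negative, and it is outvoted. Its return goes $.4,\,1.4,\,2.4,\dots$ forever.

This example is finely tuned, which leads to our question: **for which memories does a typical pattern behave this way?**

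We draw $p$ returns independently and uniformly from the odd multiples of $1/(2q)$ in $(-K,K)$. Thus $1/q$ is the tick size, measured in units of price impact, and $q=K=1$ is a fair coin with values $\pm\frac12$. We always use the optimal strategy that abstains on ties.

Fix $q$, $K$ and $\varepsilon>0$, put $L=\log_{2q}p$, and let $\omega\to\infty$ arbitrarily slowly. Each of the following holds with probability tending to 1.

1. *Fine ticks, all times* (Claim 9). Let $q\ge17$. If $(1+\varepsilon)\log_q p\le m\le\frac54L-\omega$, some return grows forever at the maximum rate of one per evolution. If $m\ge\frac54L+\omega$, no return ever exceeds $2K+3$ in absolute value.

2. *All ticks, polynomial times* (Claim 11). For every $q\ge1$ there is a $\delta>0$ for which the following is true. If $(1+\varepsilon)L\le m\le(\frac54-\varepsilon)L$, some return reaches $p^\delta-O(1)$ within $p^\delta$ evolutions. If $m\ge(\frac54+\varepsilon)L$, no return exceeds $2K+3$ in absolute value during these evolutions.

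3. *Low memory* (Claim 12). If $K=1$ and $m\le(\frac13-\varepsilon)L$, the market returns to its initial state after every second evolution.

So for $K=1$, adding memory first creates large bubbles and later prevents them. Perpetual bubbles are also typical for every fixed memory $m\ge3$, if $q$ grows as a suitable power of $p$ (Claim 8).

These results are asymptotic, and they use the fact that returns are not integer multiples of the price impact. After rescaling, they apply to odd integer returns when $2q$ identical optimal traders act simultaneously. In particular, they cover the $\pm1$ coin with two traders.

### 1.2 More related work

The closest work is that of Hasanhodzic, Lo, and Viola (2009), whose definitions we use. We know of no earlier theorem on bubbles in their model for randomly drawn patterns.

Memory is known to matter in agent-based markets. Savit, Manuca, and Riolo (1997) found in simulations that the minority game changes phase when memory is logarithmic in the number of agents, with period-two behavior at low memory. Giardina and Bouchaud (2002) observed in another model that bubbles become rarer as memory grows. Computational limits on prediction and efficiency are studied by Aspnes et al. (2000), Maymin (2011), Svozil (2026), and Weinberger (2026). These works concern different dynamics.

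Repeated words in random sequences are a classical subject (Zubkov and Mikhailov, 1974; Arratia and Waterman, 1985; Karlin and Ost, 1988). In that literature, $\frac54L$ is the approximate length of the longest word common to five random sequences of length $p$ over $2q$ letters. Our second-moment count in Claim 7 is a calculation of this familiar kind. What is new is that five is the relevant number, and that the threshold persists although trading keeps rewriting the sequence.

**Organization.** Section 2 defines random markets. Section 3 determines how many days a bubble needs. Section 4 proves the results above, and Section 5 lists open questions.

## 2 Random markets

We call the positions of a pattern *days* and index them modulo $p$. *Time* counts evolutions.

**Definition 1 (Random market).** For positive integers $p,q,K$, a *random market* is a pattern $[x_1,\dots,x_p]$ whose entries are independent and uniform on the odd multiples of $1/(2q)$ in $(-K,K)$. The pattern is drawn once and then repeated.

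Write a return as $J+\theta$, with $J$ an integer and $\theta\in\{\frac1{2q},\frac3{2q},\dots,\frac{2q-1}{2q}\}$. We call $J$ its *level*, $\theta$ its *tag*, and $J\bmod 2$ its *parity*. The initial tags and parities are independent and uniform. Tag and parity together specify the return modulo 2, which has $2q$ possible values. We put

$$N=(2q)^m,\qquad L=\log_{2q}p.$$

The parameter $K$ is always fixed, and $q$ is fixed except in Section 4.1. *With high probability* means with probability tending to 1 as $p\to\infty$.

**Definition 2 (Market evolution).** Let $x_i(0)=x_i$. The *history* of day $i$ at time $t$ is $(x_{i-m}(t),\dots,x_{i-1}(t))$. Days with the same history form a *group*, and two different days in one group are *confused*. The *vote* of a group $G$ is
$$\operatorname{sign}\Big(\sum_{j\in G}\operatorname{sign}x_j(t)\Big).$$
We obtain $x_i(t+1)$ by subtracting from $x_i(t)$ the vote of its group.

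The gain of a strategy is the sum, over groups, of its output times the sum of the signs in the group. Hence the votes form the optimal strategy that trades least. Hasanhodzic, Lo, and Viola single out this choice after their Claim 7.

A day *moves freely* if its return changes from $x$ to $x-\operatorname{sign}x$. This happens whenever all returns in its group have the same sign, and in particular when it is alone. A free move flips the parity. A day that always moves freely lies in $(-1,1)$ from time $K-1$ on, and its return is then determined by its tag and parity.

Tags never change. Call two different days *twins* if their histories have the same tags, entry by entry. Only twins can be confused.

We often use the following fact. If $k$ equations between independent uniform variables with $n$ values form a forest, then they all hold with probability $n^{-k}$. The same is true whenever the equations can be ordered so that each involves a fresh independent uniform variable.

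**Claim 3.** *With high probability, for every $m\ge3\log_2p$, all days move freely forever.*

*Proof.* Let $k=\lceil3\log_2p\rceil$. The $k$ returns preceding two given days agree modulo 2 with probability $(2q)^{-k}\le p^{-3}$. So with high probability this happens for no pair. Free moves preserve these disagreements. By induction on time, no two days are ever confused. ∎

## 3 What it takes to sustain a bubble

### 3.1 Four days are not enough

The next claim allows the groups to be chosen by an adversary. Informally, two small returns can push a large one outward, but they change sign in doing so. With only one other return available, they cannot be reset without giving back the progress.

**Claim 4.** *Start with at most four real numbers in $[-K,K]$. At each step, partition them into groups arbitrarily and subtract from each number the vote of its group. Then no number ever exceeds $2K+3$ in absolute value.*

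*Proof.* Pad to four numbers with zeros that stay in groups of their own. Sort the numbers before a step as $x_1\ge x_2\ge x_3\ge x_4$, and use primes for quantities after the step.

The *height* of $x$ is $\max(0,\lceil x\rceil)$, and its *depth* is the height of $-x$. Let $U$ be the largest height and $D$ the largest depth. Call the state *calm* if its two middle numbers both lie in $[0,1]$ or both lie in $[-1,0]$. Put $V=U+D$ in a calm state and $V=U+D+1$ otherwise.

Initially $V\le2K+1$. If $U,D\le1$, then $V'\le5\le2K+3$. By symmetry it suffices to prove $V'\le V$ when $U\ge2$. This follows from the next two statements.

*The sum $U+D$ can increase only by one, and only as a non-calm state becomes calm.* The height $U'$ is attained by a number $z$ that was positive, because $x_1$ keeps height at least 1 and nonpositive numbers end at height at most 1. Let $\sigma=z'-z$, so that $U'\le U+\sigma$.

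- If $\sigma=-1$, use $D'\le D+1$.
- If $\sigma=0$, the group of $z$ contains a negative number, so $D\ge1$. A negative number can fall only in a different group of size at least three, and there is none. Hence $D'\le D$.
- If $\sigma=1$, the group of $z$ contains two negative numbers. The fourth number is in this group or alone, so every negative number rises. Hence $D'\le D-1$, unless $D=1$ and the fourth number is alone and lies in $(0,1)$. In that case $U+D$ increases by one. The middle numbers had opposite signs before the step, and both lie in $[0,1)$ after it.

*A calm state stays calm unless $U+D$ decreases.* Suppose the state is calm and $U'+D'=U+D$. The numbers $x_2,x_3,x_4$ are at most 1. If one of them is positive, there is at most one negative number, so it cannot rise. Thus all three end at most 1, and we may take $z=x_1$. Then $U'=U+\sigma$ and $D'=D-\sigma$.

Suppose first that $x_2,x_3\in[0,1]$. Then $\sigma\ne1$. If $x_4<0$, then either $\sigma=0$ and $x_4$ is in a tied group whose only positive member is $x_1$, or $\sigma=-1$ and $x_4$ falls, since $D'=D+1$. In both cases, and also when $x_4\ge0$, no number rises and every positive number other than $x_1$ falls. So $x_2',x_3'\in[-1,0]$, $x_4'\le0$ and $x_1'>0$. The new state is calm.

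Otherwise $x_2,x_3\in[-1,0]$ and $x_4\le x_3<0$. Now $x_1$ is the only positive number, so no negative number falls. Hence $D'\le D$ and $\sigma\neq-1$, and so no number falls at all.

If $\sigma=1$, all negative numbers rise, and $x_2',x_3'\in[0,1]$. If $\sigma=0$, exactly one negative number stays and the other negative numbers rise. Since $D'=D$, the one that stays has depth $D$. The other two among $x_2,x_3,x_4$ therefore start in $[-1,0]$ and end in $[0,1]$.

Either way $x_1'>1$, two of the other numbers lie in $[0,1]$, and the last is at most 1. The new state is calm. ∎

### 3.2 Five days are enough

We now put the example from the introduction in a form that can be found in a random market. Given days $a_1,\dots,a_5$, called *anchors*, we say that day $a_r+y$ is in *row* $r$ and *column* $y$.

**Definition 5 (Engine).** Let $m\ge3$. Five anchors form an *engine* if the $5(m+4)$ days in columns $-m-3,\dots,0$, called the *engine days*, are distinct and initially satisfy the following.

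(a) In each of the columns $-m,\dots,-1$, the five tags agree. In column $-m-1$, rows 1 and 3 have the same tag, and so do rows 2 and 4.

(b) In each of the columns $-m,\dots,-3$, the five parities agree.

(c) The six remaining columns have the levels below, where $+$ means $K-1$ and $-$ means $K-2$.

| row | $-m-3$ | $-m-2$ | $-m-1$ | $-2$ | $-1$ | $0$ |
|:-:|:-:|:-:|:-:|:-:|:-:|:-:|
| 1 | + | + | + | + | + | − |
| 2 | + | − | + | + | + | − |
| 3 | − | + | + | + | − | + |
| 4 | − | − | + | + | − | + |
| 5 | + | + | − | + | + | + |

The engine is *undisturbed* at time $t$ if every confusion at that time involving an engine day is between two engine days in the same column $y\ge-m$.

**Claim 6.** *If an engine is undisturbed at all times before $T$, then $x_{a_5}(t)>t-K+1$ for all $t\le T$.*

*Proof.* *Columns up to $-2$ move freely.* The days in the three leftmost columns are alone in their groups. Their parities flip at every step, and so continue to distinguish the five rows. These three columns belong to the history of every day in columns $-m,\dots,-3$, so those days are alone too. Column $-2$ starts with five equal returns, which move freely and stay equal however they are grouped.

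*The first $K-1$ steps.* Before time $K-1$, all returns in columns $-1$ and $0$ are positive, so they fall at every step. At time $K-1$ they lie in $(-1,1)$ and have the signs shown in the table. In particular, column $-1$ reads $\theta,\theta,\theta-1,\theta-1,\theta$ for some tag $\theta$. From this time on, the five rows have equal returns in each of the columns $-m,\dots,-2$.

*Column $-1$.* Its groups are now determined by column $-m-1$. There rows 1 and 3 agree, rows 2 and 4 agree, and row 5 differs from all the others. So rows 1–4 form one or two tied groups and never move again. Row 5 alternates between $\theta$ and $\theta-1$.

*Column $0$.* At time $K-1$ its groups are $\{1,2,5\}$ and $\{3,4\}$. Rows 1 and 2 are negative, so the first group rises, while the second falls. At the next step the groups are $\{3,4,5\}$ and $\{1,2\}$, with rows 3 and 4 negative and rows 1 and 2 positive. The two situations alternate, and row 5 rises at every step. ∎

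## 4 Bubbles in random markets

### 4.1 Random markets contain engines

Fix five intervals of $\lfloor p/10\rfloor$ days, separated from one another by at least $\lfloor p/10\rfloor$ days. Let $Z$ count the engines with $a_r$ in the $r$th interval. For $m=O(\log p)$ and large $p$,

$$
\mu:=\mathbb E Z=\lfloor p/10\rfloor^5\,(2K)^{-30}\,16^{-(m-2)}\,q^{-4m-2}
=\Theta\!\left(\frac{p^5}{q^2N^4}\right).
$$

In this subsection $q$ may depend on $p$, and implicit constants do not depend on $q$.

**Claim 7.** *If $m\ge3$, $N\ge m^4p$, and $p^5/(q^2N^4)\to\infty$, then $Z/\mu\to1$ in probability.*

*Proof.* The hypotheses give $m=O(\log p)$ and $\mu\to\infty$. Condition on $a=(a_1,\dots,a_5)$ being an engine. We show that the expected number of engines $b$ is then at most $\mu+O(1)$. This gives $\operatorname{Var}Z=O(\mu)$, and Chebyshev's inequality finishes the proof.

Put $d_r=b_r-a_r$. Let $j$ count the rows in which the two blocks overlap, that is, in which $|d_r|\le m+3$. By independence, tuples with $j=0$ contribute at most $\mu$.

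*Partial overlap.* For $1\le j\le4$ there are $O(m^jp^{5-j})$ tuples. Each non-overlapping row must match an overlapping row in $m$ tags and $m-2$ parities. This has probability $(4/N)^{5-j}$. The contribution is $O(m^4p/N)=O(1)$.

*Full overlap, unequal shifts.* There are $O(m^5)$ such tuples. If $d_r\ne d_s$, condition (b) for $b$ gives $m-2$ parity equations, each between columns $y+d_r$ and $y+d_s$ of $a$. Discard the at most 12 that involve a column of the table. Different columns are conditionally independent, and in order of increasing $y$ each remaining equation involves a new one. The contribution is $O(m^52^{-m})=O(1)$.

*Full overlap, equal shifts $d$.* If $1\le|d|\le m-1$, column $-1$ of one engine is among columns $-m,\dots,-2$ of the other. The former has mixed parities and the latter do not, so this is impossible. Only nine values of $d$ remain. ∎

Since tags never change, they can shield an engine from the rest of the market forever.

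**Claim 8.** *Suppose that $m\ge3$, $q^m/(mp)\to\infty$, and $p^5/(q^2N^4)\to\infty$. With high probability, some day $i$ satisfies $x_i(t)>t-K+1$ for every $t\ge0$.*

*Proof.* Since $N=2^mq^m$, Claim 7 applies for large $p$. Condition on a given tuple being an engine. Let $i$ be an engine day in column $y$, and let $j$ be a day whose confusion with $i$ would disturb the engine. Then $i$ and $j$ are twins with probability $q^{-m}$:

- If $j$ is more than $5m$ days from every anchor, the two histories are independent.
- If $j$ is within $5m$ days of an anchor, in a column other than $y$, the $m$ tag equations can be ordered so that each involves a new column.
- If $j$ is in column $y$ of another row, then $y<-m$. Both histories lie in columns at most $-m-2$, where the tags are unconstrained.

So the engine is ever disturbed with probability at most $5(m+4)pq^{-m}=o(1)$. By Markov's inequality, with high probability only $o(\mu)$ engines are ever disturbed. Claim 7 provides an engine that is not, and Claim 6 applies to it. ∎

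For example, fix any $m\ge3$ and let $q=\lceil p^\beta\rceil$ with $\frac1m<\beta<\frac5{4m+2}$. This interval is nonempty, and both hypotheses hold.

### 4.2 The threshold for fine ticks

We next show that for fixed $q\ge17$ the memory allowed by Claim 8 is the largest possible, up to an additive constant.

By Claim 4, a large bubble needs five days connected by confusions. Their initial histories need not agree modulo 2, because trading can alter parities. But a parity can deviate from free motion only at a day that has a twin. Informally, each column containing such a day saves a factor 16 in matching five parities, and costs a factor $q$ in matching tags.

**Claim 9.** *Fix $q\ge17$, $K\ge1$, and $\varepsilon>0$, and let $\omega\to\infty$.*

1. *If $(1+\varepsilon)\log_qp\le m\le\frac54L-\omega$, then with high probability some day $i$ satisfies $x_i(t)>t-K+1$ for all $t$.*
2. *With high probability, for every $m\ge\frac54L+\omega$ we have $|x_i(t)|\le2K+3$ for all $i$ and $t$.*

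Since $q^5>(2q)^4$, we have $\frac54L=(1+\gamma)\log_qp$ for a constant $\gamma>0$. Taking $\varepsilon<\gamma$ in part 1 shows that the largest memory producing an unbounded bubble is $\frac54L+O(1)$ in probability.

*Proof.* Part 1 follows from Claim 8. For part 2, Claim 3 lets us assume $m\le3\log_2p$. Fix such an $m\ge\frac54L+\omega$, and put $\eta=pq^{-m}\le p^{-\gamma}$.

*Excluding overlaps.* The *past* of a day $a$ is the interval $[a-2m,a-1]$. Two different days $a,b$ are *close* if their pasts intersect. They are *linked* if $a-k$ and $b-k$ are twins for some $0\le k\le m$. Let $B$ be the event that two close days are joined by a path of at most three links. We show that $\Pr[B]=O(m^2\eta)$.

Take a shortest such path $c_0,\dots,c_d$. Its days are distinct, and only its two ends are close. Including the values of $k$, there are at most $4m\,p^d(m+1)^d$ candidates.

The $s$th link gives $m$ tag equations, each between days $c_{s-1}+y$ and $c_s+y$. Direct each equation from the former day to the latter. Every day has at most one incoming and one outgoing edge, so any cycle is directed.

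A directed path goes through the $d$ links in cyclic order. Each full round shifts its position within the past of $c_0$ by the same nonzero amount $c_d-c_0$, so it cannot close up. Thus the equations form a forest and hold with probability $q^{-dm}$. Summing over $d\le3$ gives the bound.

*Five connected days.* Suppose that $B$ fails, and that five days $a_1,\dots,a_5$ form a connected set in the graph of pairs confused at some time. They are pairwise twins.

Call a column $y\in[-m,-1]$ *exposed* if some $a_r+y$ has a twin. In any other column of this range, the five days move freely forever. Since confused days have equal histories, the five initial parities in such a column agree.

We cover the exposed columns by intervals of two kinds.

First, let $\ell_0\in[0,m]$ be largest such that two of the days $a_r-\ell_0$ are twins. Renumber these rows as 1 and 2. Their tags agree on all columns $-m-\ell_0,\dots,-1$. The interval $[-\ell_0,-1]$ covers the columns exposed by twins within the five rows.

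Second, call $b\notin\{a_1,\dots,a_5\}$ a *helper* if $b+y$ is a twin of some $a_r+y$ with $y\in[-m,-1]$. Let $y\le y'$ be the first and last such columns, with partners $a_r$ and $a_s$, and put $\ell=y'-y+1$. The interval $[y,y']$ covers the columns exposed by $b$.

The tags of $b$ match those of $a_r$ on columns $[y-m,y-1]$. They match those of $a_s$ on $[y,y'-1]$, where rows $r$ and $s$ agree. Hence $b$ matches the single row $r$ on $m+\ell-1$ consecutive columns.

*The union bound.* Any two among the five days and their helpers are joined by at most three links, so their pasts are disjoint. Specify the five days, $\ell_0$, and the data $(b,r,y,\ell)$ of each of the $h$ helpers. The required tag equations have probability

$$q^{-4m-\ell_0}\prod_{j=1}^h q^{-(m+\ell_j-1)}.$$

Independently, the parities agree outside the specified intervals with probability at most $16^{-m+\ell_0+\dots+\ell_h}$. Each helper has at most $5mp$ choices of $(b,r,y)$. The total probability is therefore at most

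$$
\frac{p^5}{N^4}\sum_{\ell_0\ge0}\Big(\frac{16}q\Big)^{\ell_0}
\sum_{h\ge0}\Big(5m\eta\sum_{\ell\ge1}16\Big(\frac{16}q\Big)^{\ell-1}\Big)^h
\le\frac{17p^5}{N^4}\sum_{h\ge0}(1360\,m\eta)^h
=O\Big(\frac{p^5}{N^4}\Big).
$$

Adding $\Pr[B]$ and summing over $m$ gives $O((2q)^{-4\omega}+p^{-\gamma}\log^3p)=o(1)$. So with high probability, for all these $m$, every component of the confusion graph has at most four days. Apply Claim 4 to each component. ∎

### 4.3 The threshold for all ticks, over polynomial time

For a coin all tags are equal, and the preceding arguments give nothing. We use a symmetry of the evolution instead. It shows that histories altered by a few interacting days are no more likely to collide than fresh ones.

Fix a horizon $T\ge2$. A *label* is a pair of integers $(y,t)$ with $0\le t<T$ and $-m(T-t-1)\le y\le0$. Define a graph $\Gamma$ on the days as follows. Two different days $a,b$ are joined by an edge with label $(y,t)$ if the histories of $a+y$ and $b+y$ at time $t$ agree modulo 2. We call $t$ the time of the edge. In particular, days confused before time $T$ are adjacent.

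For a set $A$ of days, its *isolated run* is the array $x^A_{a,y}(t)$, with $a\in A$ and $y\in\mathbb Z$, that starts from $x^A_{a,y}(0)=x_{a+y}$. It evolves as in Definition 2, except that only entries in the same column $y$ can be grouped together.

If no edge of time less than $t$ leaves $A$, where $t\le T$, then

$$
x_{a+y}(s)=x^A_{a,y}(s)\qquad\text{for }a\in A,\quad s\le t,\quad -m(T-s)\le y\le0. \tag{1}
$$

This follows by induction on $s$. The histories needed for time $s+1$ lie in the range covered at time $s$. Any day confused with $a+y$ at that step is $b+y$ for a neighbor $b$ of $a$, and this $b$ is in $A$.

**Claim 10.** *For every $r\ge2$ there is a constant $C$ with the following property. Suppose $N\ge p>4rmT$, and let $Y$ count the components of $\Gamma$ with at least $r$ vertices. Then there is an event $B$ such that*

$$
\Pr[B]\le(mT)^C\,\frac pN,\qquad
\mathbb E[Y\mathbf 1_{B^c}]\le(mT)^C\,p\Big(\frac pN\Big)^{r-1}.
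$$

*Proof.* *Witnesses.* A *witness* is a forest on at most $2r$ days whose edges carry labels and are listed in order of nondecreasing time. Consider an edge $e=\{a,b\}$ with label $(y,t)$. Let $A_e$ and $A'_e$ be the components of $a$ and $b$ formed by the witness edges of time less than $t$. Let $E_e$ be the event

$$x^{A_e}_{a,y-k}(t)\equiv x^{A'_e}_{b,y-k}(t)\pmod 2\qquad(k=1,\dots,m).$$

It depends only on the initial entries in columns $-mT,\dots,0$ of these two runs. The witness *holds* if all its events $E_e$ occur.

Scan the edges of $\Gamma$ in order of time, keeping those that create no cycle. In each component with at least $r$ vertices, take the first tree to reach size at least $r$. It has at most $2r-2$ vertices. For each of its edges $e$, no edge of $\Gamma$ of earlier time leaves $A_e$ or $A_e'$. By (1), the tree is a witness that holds.

*Coordinates.* Fix a witness. Merge the overlapping intervals among $[a-mT,a]$, over its vertices $a$, into disjoint *stretches*. Each has fewer than $p$ days. Give the days of each stretch consecutive integer coordinates, and initially regard each stretch as a separate *bundle*. Process the edges $\{a,b\}$ in order:

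- If $a$ and $b$ are in different bundles, translate the coordinates of one bundle so that $a$ and $b$ get the same coordinate, and unite the bundles. Call the edge a *merge*.
- If they are in the same bundle and have the same coordinate, do nothing.
- If they are in the same bundle and have different coordinates, call the edge a *conflict* and stop.

*A merge or conflict costs a factor $N$.* We show that for such an edge $e$, requiring $E_e$ in addition to the earlier events multiplies the probability by $1/N$.

Let $G=\mathbb Z_q\times\mathbb Z_2$ act on returns. The first factor rotates the tags, and the second reflects the level by $J\mapsto-1-J$. This action preserves the initial distribution and is simply transitive on the $2q$ values modulo 2.

Applying one element of $G$ to a whole column of an isolated run commutes with that run. Indeed, all equalities between histories are preserved. A reflection also reverses the signs, the votes, and the moves in that column.

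Consider the bundles just before $e$ is processed. For each bundle and each coordinate, choose an independent uniform element of $G$ and apply it to all days with that bundle and coordinate. The market's distribution is unchanged.

Vertices connected by earlier edges share their bundle and coordinate. So each relevant column of the isolated runs for $e$ and for the earlier edges is transformed by a single element. For an earlier edge, both sides of each congruence receive the same element, and its event is unaffected.

For a merge, the $m$ congruences in $E_e$ involve $2m$ independent elements. For a conflict, each involves two coordinates at a fixed nonzero distance, so in increasing order each congruence involves a new element. In both cases, for any fixed original market, $E_e$ holds in the transformed market with probability $(2q)^{-m}$. This proves the assertion.

*Counting.* There are at most $p^u(mT)^{O_r(1)}$ witnesses with $u$ stretches. To specify one, choose a vertex in each stretch, and then the offsets of the other vertices, the edges, and the labels.

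Let $B$ be the event that some witness with a conflict holds. Keep only the bundle containing the conflict, with its vertices and processed edges. This is again a witness that holds. If it has $u$ stretches, then it has $u-1$ merges and one conflict, so it holds with probability at most $N^{-u}$. Summing over $1\le u\le2r$ bounds $\Pr[B]$.

In a tree witness without a conflict, all vertices end with the same coordinate, and so they lie in different stretches. If there are $v$ vertices, all $v-1$ edges are merges, and the witness holds with probability at most $N^{-(v-1)}$. Outside $B$, each component counted by $Y$ contains such a witness. Summing over $r\le v\le2r-2$ gives the second bound. ∎

**Claim 11.** *Fix $q,K\ge1$ and $\varepsilon>0$. For every sufficiently small $\delta>0$, each of the following holds with high probability.*

1. *If $(1+\varepsilon)L\le m\le(\frac54-\varepsilon)L$, some day $i$ satisfies $x_i(t)>t-K+1$ for all $t\le p^\delta$.*
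2. *If $m\ge(\frac54+\varepsilon)L$, then $|x_i(t)|\le2K+3$ for all $i$ and all $t\le p^\delta$.*

*Proof.* We may assume $\varepsilon\le\frac18$ and, by Claim 3, $m\le3\log_2p$. Put $T=\lceil p^\delta\rceil+3$ and $r_0=1+\lceil2/\varepsilon\rceil$. Take $\delta<\frac12$ small enough that $(mT)^C\le p^{\varepsilon/2}$ for large $p$, for the constants of Claim 10 with $r=5,6,r_0$. In both parts $p/N\le p^{-\varepsilon}$, so the exceptional events have probability $o(1)$.

*Part 2.* Here $p(p/N)^4\le p^{-4\varepsilon}$. With high probability every component of $\Gamma$ has at most four vertices. Before time $T$ each group lies within one component, so Claim 4 applies.

*Part 1.* Claim 7 gives $(1+o(1))\mu$ engines. The anchors of an engine lie in one component of $\Gamma$. Indeed, label $(-1,0)$ joins $a_1$ to $a_3$ and $a_2$ to $a_4$, and label $(0,0)$ joins $a_1,a_2,a_5$.

We have $p(p/N)^{r_0-1}\le1/p$ and $p(p/N)^5=O(\mu p^{-\varepsilon})$. By Claim 10, with high probability all components have fewer than $r_0$ vertices, and only $o(\mu)$ have six or more. Each component contains at most $r_0^5$ engines. So for all but $o(\mu)$ engines, the five anchors form an entire component.

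Also discard an engine if, in some column $y\in[-mT,-m-1]$, two of its five initial histories agree modulo 2. At least $m-2$ entries of each such history lie outside the engine. Given that a tuple is an engine, it is therefore discarded with probability at most $10mT(2q)^{2-m}=o(1)$. With high probability we discard $o(\mu)$ engines.

Take a remaining engine whose anchors form a component. For every label $(y,t)$, a day in column $y$ can be confused at time $t$ only with days in the same column of the five rows.

By induction on $t$, the days in columns $-m(T-t),\dots,-m-1$ have moved freely up to time $t$. For the inductive step, the histories in columns $-m(T-t-1),\dots,-m-1$ consist of such days. They still differ modulo 2 between rows, so the days in these columns are alone in their groups.

For $t<T-3$ we have $m(T-t-1)\ge m+3$, so these statements cover all engine days. The engine is undisturbed before time $T-3$, and Claim 6 applies. ∎

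### 4.4 Low memory is harmless when $K=1$

An engine relies on tied votes. With low memory, each history occurs so often that ties are unlikely. If moreover $K=1$, the second strategy exactly reverses the first.

**Claim 12.** *Fix $q\ge1$ and $\varepsilon>0$, and let $K=1$. If $1\le m\le(\frac13-\varepsilon)L$, then with high probability $x_i(2)=x_i(0)$ for all $i$. In particular, all returns stay in $(-2,2)$ forever.*

*Proof.* *There are no ties.* Fix one of the $N$ possible histories $w$, and let $S_w$ be the sum of $\operatorname{sign}x_i$ over days with history $w$. Mark $n=\lfloor p/(2m+1)\rfloor$ days at mutual distance at least $2m+1$, and let $\xi_1,\dots,\xi_n$ be their signs. Each term of $S_w$ involves at most one marked day. Hence

$$S_w=\alpha_0+\sum_{k=1}^n\alpha_k\xi_k,$$

where the coefficients depend only on the tags and the unmarked signs.

The coefficients $\alpha_1,\dots,\alpha_n$ are independent and identically distributed, and $|\alpha_k|\le m+1$. The marked day's own term contributes $1/N$ to $\mathbb E\alpha_k$. Each later term contributes zero, since it contains the sign of a fresh return. So $\Pr[\alpha_k\ne0]\ge1/((m+1)N)$.

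The number $R$ of nonzero coefficients among $\alpha_1,\dots,\alpha_n$ is binomial. Therefore

$$\mathbb E\frac1{R+1}\le\frac{(m+1)N}{n+1}\le\frac{(2m+1)^2N}{p}.$$

By Erdős (1945), a sum of $R$ nonzero real numbers with independent uniform signs takes any given value with probability at most $2^{-R}\binom R{\lfloor R/2\rfloor}$. This is at most $(R+1)^{-1/2}$. By Jensen's inequality and a union bound, some $S_w$ vanishes with probability at most $(2m+1)N^{3/2}p^{-1/2}=o(1)$.

*The second evolution reverses the first.* Suppose that every initial vote is $\pm1$, and let $s_i$ be the vote applied to day $i$. Since $|x_i(0)|<1$, the return $x_i(1)$ has sign $-s_i$. So $x_i(0)=x_i(1)-\operatorname{sign}x_i(1)$ is determined by $x_i(1)$.

Days with equal histories at time 1 thus had equal histories at time 0 and received the same vote $s$. They all have sign $-s$ at time 1, and the next step adds $s$ back. ∎

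## 5 Conclusion

For the random markets studied here, unbounded bubbles are typical in a range of memories when $q\ge17$, and the top of that range is $\frac54\log_{2q}p+O(1)$. For coarser ticks, including coin flips, the same leading constant governs bubbles over a polynomial number of evolutions. The bubbles arise because optimal strategies trade on coincidences in the pattern.

Several questions remain. We have not determined what happens at all times when $q\le16$, or located the lower end of the range of memories that produce large bubbles. For $K=1$ that end lies between about $\frac13L$ and $L$. Our methods also leave open the case of integer returns with a single trader, where a correctly predicted return can come to rest at zero.
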